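# Polynomial-Degree Sum-of-Squares Lower Bounds for Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In Non-Gaussian Component Analysis (NGCA), samples in $\mathbb R^n$ follow a known distribution $A$ along a hidden direction and are standard Gaussian in all orthogonal directions. Suppose $A$ shares its first $k-1$ moments with $\mathcal N(0,1)$. Diakonikolas, Karmalkar, Pang and Potechin proved that, given $n^{(1-\varepsilon)k/2}$ Gaussian samples, Sum-of-Squares (SoS) of degree $(\log n)^{1/2-o(1)}$ cannot refute the existence of such a direction.

We raise the degree to $\Omega(n^{\varepsilon/3}/\log n)$, at the same sample size, for every sub-Gaussian $A$ whose density is bounded below on some interval. The lower bound on the size of the semidefinite program thus improves from quasi-polynomial to $\exp(\Omega(n^{\varepsilon/3}))$. Our general theorem contains theirs, and the improvement carries over to their applications in robust statistics and mixture models.

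The proof does not use graph matrices. We expand the *inverse* of the pseudo-calibrated moment matrix in powers of $n^{-1/2}$. A qualitative argument identifies the coefficients that vanish, and a conditioning argument bounds the others. The resulting approximate inverse prevents any eigenvalue from crossing zero as $\mathcal N(0,1)$ is deformed into $A$.

## 1 Introduction

NGCA, introduced in [BKS+06], asks for a direction in which a high-dimensional dataset fails to be Gaussian. Its difficulty is governed by the first order $k$ at which the moments of the non-Gaussian component $A$ differ from Gaussian moments. Under mild conditions, exhaustive search succeeds with $O(n)$ samples. Known efficient methods for general $A$ need about $n^{k/2}$ samples (see [DH24]). Suitable choices of $A$ give hard instances of robust estimation and of learning Gaussian mixtures [DKS17], so this gap underlies many others.

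We ask how large the SoS degree must be when the sample size is polynomially smaller than $n^{k/2}$, and show that it must be polynomial in $n$.

**Problem 1.1 (NGCA, testing version).** Given $x_1,\dots,x_m\in\mathbb R^n$, decide between two cases.

1. (Reference) The samples are i.i.d. $\mathcal N(0,\mathrm{Id}_n)$.
2. (Planted) A vector $v$ is uniform in $\{\pm n^{-1/2}\}^n$. Given $v$, the samples are i.i.d., with law $A$ along $v$ and an independent standard Gaussian component in $v^\perp$.

**Prior Evidence of Hardness.** Lower bounds for NGCA are known for statistical queries [DKS17, DKRS23], low-degree tests [MW21], and polynomial threshold tests [DKLP25, WLH+26]. These are not known to imply SoS lower bounds.

For SoS, Ghosh, Jeronimo, Jones, Potechin and Rajendran [GJJ+20] reached polynomial degree when $A$ is uniform on $\{\pm1\}$. They require $m\le n^{3/2-\varepsilon}$, although $k=4$ there. Polynomial-degree bounds are also known for tensor PCA and sparse PCA [PR20].

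The closest work, and to our knowledge the best SoS bound for general $A$, is by Diakonikolas, Karmalkar, Pang and Potechin [DKPP24]. They prove that the pseudo-calibrated moment matrix is positive definite for $m<n^{(1-\varepsilon)k/2}$ and degree $D=o(\sqrt{\varepsilon\log n/\log\log n})$. Their analysis loses factors exponential in $D^2$, which must be paid for by a saving of $n^{-\Omega(\varepsilon)}$.

**Informal Main Result.** The formal statement is Theorem 2.3.

**Theorem 1.2 (Main Theorem, Informal).** *Fix $k\ge2$ and a sub-Gaussian distribution $A$ that matches $k-1$ moments of $\mathcal N(0,1)$ and has density bounded below on some interval. There is $c>0$ such that the following holds for every $\varepsilon=\varepsilon(n)\in(0,1)$. With high probability over $m\le n^{(1-\varepsilon)k/2}$ Gaussian samples, SoS of degree $D\le c\,n^{\varepsilon/3}/\log n$ fails to refute the existence of a hidden direction with law $A$.*

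We also show that the empirical moment constraints can be imposed as SoS axioms, that is, with square multipliers (Corollary 2.4). In [DKPP24] they are imposed only in pseudo-expectation.

**Remark 1.3.** We do not claim that the exponent $\varepsilon/3$ is optimal. For $k\ge3$, the analogy with $k$-XOR [SH26] suggests $\varepsilon k/(k-2)$, which is larger by a factor of at most $9$. As in [DKPP24], our bound concerns refutation by programs in the variables $v$. We do not enforce exact per-sample constraints such as those of [GJJ+20].

**Applications to Robust Statistics and Mixture Models.** Section 7 applies our theorem to the hard instances used in [DKPP24]. For every row below, the degree improves from $(\log n)^{1/2-o(1)}$ to $\widetilde\Omega(n^{\varepsilon/3})$. Where $k$ appears, the instance matches $k-1$ moments.

| Task | Samples |
|---|---|
| Robust mean estimation, bounded covariance | $n^{2(1-\varepsilon)}$ |
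| Robust mean estimation, identity covariance or bounded moments | $n^{k(1-\varepsilon)/2}$ |
| List-decodable mean estimation | $n^{k(1-\varepsilon)/2}$ |
| Robust covariance estimation, multiplicative error | $n^{2(1-\varepsilon)}$ |
| Robust covariance estimation, additive error | $n^{k(1-\varepsilon)/2}$ |
| Mixtures of $K$ Gaussians | $n^{K(1-\varepsilon)}$ |
| Two Gaussians with a common covariance | $n^{2(1-\varepsilon)}$ |

### 1.1 Technical Overview of the Lower Bound

We use the pseudo-calibrated moment matrix $M$, as do [BHK+16, DKPP24]. What changes is the proof that $M\succ0$.

**From invertibility to positivity.** Suppose $M$ has a very accurate approximate inverse with second moment $n^{O(D)}$. Then $M$ has an eigenvalue in $[-\eta,\eta]$ with probability at most $n^{O(D)}\eta^2$. Since this is quadratic in $\eta$, it survives a union bound along the path $(1-z)\mathcal N(0,1)+zA$. At $z=0$ the matrix is the identity, so it stays positive. We may therefore work with second moments and lose factors of $n^{O(D)}$ freely.

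**The dimension as a variable.** We represent permutation-invariant random matrices in a space that does not depend on $n$, so that $\hbar=n^{-1/2}$ becomes an indeterminate. This is the classical Fock space description of symmetric statistics [DM83], with operators in the form used by Dyson [Dys56]. The approximate inverse is a Taylor polynomial in $\hbar$. We bound its error by interpolating from other dimensions, an idea taken from the polynomial method of [CGTV24].

**Vanishing coefficients.** We show that the part of the inverse involving $t$ samples starts at order $\hbar^{kt/2-D}$. Averaging over any one of those samples gains a further $\hbar^{k/2}$. This is a statement about $n\to\infty$ with everything else fixed, so constants are irrelevant.

We prove it by adding one sample at a time to a triangular factorization, which plays the role of the $LQL^\top$ factorization of [BHK+16]. The update is familiar from orthogonal polynomials and the Toda lattice [Sym82]. The bookkeeping uses a variant of Belavkin's $3\times3$ representation of the Itô product rule [Bel91].

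**The remaining coefficients.** These involve few samples. We condition on the projections $\langle x_u,v\rangle$ of those samples and measure errors in $L^2(A)$. The ill-conditioning of $A$ then costs $n^{O(D)}$ in total, and not at every order of the expansion.

### 1.2 Organization of the Paper

Section 2 states the results. Section 3 builds the dimension-free model. Sections 4 and 5 prove the vanishing statement and the coefficient bound. Section 6 combines them, and Section 7 gives the applications.

## 2 Technical Preliminaries and Formal Statement of Main Result

### 2.1 Notation

Logarithms are in base $2$. Put $\gamma=\mathcal N(0,1)$ and $\hbar=n^{-1/2}$. Write $v=\hbar\sigma$ with $\sigma\in\{\pm1\}^n$, and $y_u=\langle x_u,v\rangle$. The samples follow the reference distribution, except under $\mathbb E_{\rm pl}$.

Let $h_j$ be the probabilists' Hermite polynomials and $a_j=\mathbb E_Ah_j$. For a multi-index $\alpha$, set $h_\alpha(y)=\prod_uh_{\alpha_u}(y_u)$ and $a_\alpha=\prod_ua_{\alpha_u}$.

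In $\mathcal H=L^2(\{\pm1\}^n)$, the monomial $\sigma^I$ has *level* $|I|$, and $\Pi$ projects onto levels at most $D$. For a random matrix, $\|X\|_p=(\mathbb E\|X\|_F^p)^{1/p}$.

We use three standard facts.

- $h_j(y)=\mathbb E_{g\sim\gamma}(y+\mathrm ig)^j$.
- (Normal ordering) If $[B_-,B_+]=\mathrm{Id}$, then $h_j(B_++B_-)=\sum_i\binom jiB_+^iB_-^{j-i}$.
- (Hypercontractivity) A Gaussian polynomial $X$ of degree $d$ with values in a Hilbert space satisfies $\|X\|_p\le(p-1)^{d/2}\|X\|_2$ for $p\ge2$.

### 2.2 Problem Statement and Sum-of-Squares Solutions

Let $\Delta_j=\frac1m\sum_uh_j(y_u)-a_j$.

**Definition 2.1.** A *degree-$D$ solution* is a linear functional $\widetilde E$ on polynomials in $v$ of degree at most $2D$, taken modulo $v_i^2=1/n$, such that:

1. $\widetilde E[1]=1$;
2. $\widetilde E[f^2]\ge0$ whenever $\deg f\le D$;
3. $|\widetilde E[\Delta_j]|\le j\log n\cdot\sqrt{\operatorname{Var}_A(h_j)/m}$ for $1\le j\le D$.

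This is the program of [DKPP24], with the dependence of their tolerance $\widetilde O(m^{-1/2})$ on $j$ made explicit. By Chebyshev's inequality, the planted vector meets this tolerance with high probability.

### 2.3 Pseudo-calibration and Main Result

Pseudo-calibration with threshold $T$ is defined by
$$\widetilde E[f]=\sum_{d\le T}\mathbb E_\sigma[f\,w^{(d)}],\qquad w^{(d)}=\sum_{\alpha\in\mathbb N^m,\ |\alpha|=d}\frac{a_\alpha}{\alpha!}h_\alpha(y).$$
It satisfies $\mathbb E\widetilde E[P]=\mathbb E_{\rm pl}[P]$ for every $P(x,v)$ of degree at most $T$ in $x$. Its moment matrix in the basis $\sigma^I$ is $\sum_{d\le T}\Pi w^{(d)}\Pi$. Passing to the basis $v^I$ is a positive diagonal rescaling.

A *$T$-truncated moment matrix* is any symmetric matrix obtained from this one by deleting, from the Hermite expansion in $x$ of each entry, a prescribed set of terms of degree greater than $T/4$. The total-size truncation of [DKPP24] is of this kind when $T\ge8D$, since a term of degree $d$ has total size between $d$ and $3d+2D$.

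**Definition 2.2.** For $k\ge2$ and $\kappa,C_L\ge1$, consider the following conditions on $A$.

- **(A1)** $a_1=\dots=a_{k-1}=0$.
- **(A2)** $\mathbb E_Ay^{2j}\le(\kappa^2j)^j$ for $1\le j\le T$.
- **(A3)** $\mathbb E_AP^2\ge C_L^{-\deg P}\,\mathbb E_\gamma P^2$ for all polynomials $P$ of degree at most $D$.

These conditions hold for $\gamma$ and are preserved by mixtures. Define
$$\beta=\frac{n}{\kappa^4T^3m^{2/k}},\qquad R=(nC_L)^D .$$

**Theorem 2.3 (Main Theorem).** *There are universal constants $C,C_0\ge1$ with the following property. Let $m,D,T\ge1$, let $A$ satisfy (A1)–(A3), and suppose that*
$$\beta\ge C\qquad\text{and}\qquad\beta^T\ge R^C.\tag{1}$$
*Then every $T$-truncated moment matrix $M$ satisfies*
$$\Pr[\lambda_{\min}(M)\le\eta]\le R^{C_0}\sqrt\eta\qquad\text{for all }\eta\ge\beta^{-T/50}.$$
*In particular, $M\succeq R^{-4C_0}\mathrm{Id}$ with probability at least $1-1/R$.*

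**Corollary 2.4.** *Under the same hypotheses, each of the following holds with probability $1-o_n(1)$.*

1. *$\widetilde E/\widetilde E[1]$ is a degree-$D$ solution.*
2. *Let $d,j_0\ge1$ and $\ell=\lceil C_1d\log(nC_L)\rceil$, where $C_1$ is universal, and suppose $2\ell j_0\le D$. Then for all $j\le j_0$ and all $f$ of degree at most $d$,*
$$\widetilde E[f^2\Delta_j^2]\le2\,(\mathbb E_{\rm pl}\Delta_j^{4\ell})^{1/(2\ell)}\,\widetilde E[f^2].$$

**Remark 2.5 (Comparison).** The main theorem of [DKPP24] assumes (A1), (A3), $|a_j|\le C_U^j$ for $j\le3T$, $m<n^{(1-\varepsilon)k/2}$, and conditions that imply
$$T\ge2k\log n,\qquad(5C_U)^{20D^2}C_L^{2D}(10T)^{256D^2}<n^{\varepsilon/30}.$$
Expanding $y^{2j}$ in Hermite polynomials gives $\mathbb E_Ay^{2j}\le\mathbb E_{g\sim\gamma}(C_U+g)^{2j}$, so (A2) holds with $\kappa=2C_U$. It follows that $\beta\ge n^{\varepsilon/2}\ge T^D$ and $C_L\le n$, whence $\beta^T\ge R^{2\log T}$. So (1) holds for large $n$, and Theorem 2.3 contains their theorem.

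**Conventions.** We assume (1) from now on. Except in Section 4, constants in $O(\cdot)$ are absolute and independent of $C$, which is chosen last. We use freely that $\beta,\kappa,T,m^{2/k}\le n$, and hence $T\ge CD$. Put $r=\lfloor T/10\rfloor$.

In proving Theorem 2.3 we may assume $k\le T$, as otherwise $M=\mathrm{Id}$. Only moments of order at most $2T$ then matter. By Carathéodory's theorem, we may assume that all moments of $A$ are finite.

### 2.4 Properties of Pseudo-calibration

The following is the usual low-degree calculation [KWB19]. It does not require (1).

**Lemma 2.6.** *For every $I\subseteq[n]$ and $1\le d\le T$,*
$$\big\|\mathbb E_\sigma[\sigma^Iw^{(d)}]\big\|_2^2\le\big(22/(T\sqrt\beta)\big)^d .$$

*Proof.* With $v'$ an independent copy of $v$, the left side is at most
$$\mathbb E|\langle v,v'\rangle|^d\sum_{|\alpha|=d}a_\alpha^2/\alpha!.$$
The first factor is at most $(T/n)^{d/2}$. By (A2), $|a_j|\le\mathbb E|y+\mathrm ig|^j\le(2\kappa\sqrt j)^j$, so $a_\alpha^2/\alpha!\le(4e\kappa^2)^d$. By (A1), at most $2^dm^{d/k}$ indices $\alpha$ contribute. Multiplying these bounds proves the lemma. ∎

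## 3 A Dimension-Free Model of the Moment Matrix

In this section we express the moment matrix and its inverse as power series in $\hbar$ whose coefficients do not depend on $n$.

### 3.1 Symmetric Statistics

Introduce a second uniform sign vector $\tau\in\{\pm1\}^n$. Identify a random matrix $X$ with the function $\sum_{I,J}X(I,J)\sigma^I\tau^J$, whose $L^2$ norm is $\|X\|_2$. Left multiplication by an operator on $\mathcal H$ becomes the action of that operator on $\sigma$. These functions depend on $n$ i.i.d. *sites* $\omega_i=(\sigma_i,\tau_i,\xi_i)$, where $\xi_i=(x_{1i},\dots,x_{mi})$.

A *type* is a nonconstant function of one site of the form $\sigma^s\tau^{s'}h_\alpha(\xi)/\sqrt{\alpha!}$ with $s,s'\in\{0,1\}$. Let $\mathfrak h$ be the span of the types. The algebraic direct sum $\bigoplus_p\mathrm{Sym}^p\mathfrak h$, with the $L^2$ norm on each summand, has an orthonormal basis indexed by finite multisets of types. A basis vector has four parameters:

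- its *size*, which is $p$;
- its *level*, the number of its types that contain $\sigma$;
- its *degree*, the total Hermite degree;
- its *excess*, the degree minus the level.

Let $\mathcal K$ be the span of the basis vectors in which at most $D$ types contain $\tau$. All our operators preserve this count. In $\mathcal K$, size is at most level plus degree plus $D$.

For $q\in\mathrm{Sym}^p\mathfrak h$, define
$$\iota_nq=\frac{\hbar^p}{\sqrt{p!}}\sum_{i_1,\dots,i_p\text{ distinct}}q(\omega_{i_1},\dots,\omega_{i_p}).$$
Types have mean zero. So different sizes have orthogonal images, and for $q,q'$ of size $p$,
$$\mathbb E[\iota_nq'\cdot\iota_nq]=\langle q',q\rangle_\hbar:=\prod_{i<p}(1-i\hbar^2)\,\langle q',q\rangle.\tag{2}$$

On $\mathcal K$, let $\Pi$ be the projection onto levels at most $D$. For $J\subseteq[m]$, let $\mathbb E_J$ be the projection onto basis vectors involving no $\xi_u$ with $u\in J$. Under $\iota_n$, these become $\Pi$ and the expectation over $(x_u)_{u\in J}$. Finally, set
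$$\mathsf f=\sum_{d\le D}\frac{(\sigma\tau)^{\otimes d}}{\sqrt{d!}},\qquad\Sigma=\iota_n\mathsf f=\operatorname{diag}(\hbar^{|I|})_{|I|\le D}.$$
Both $\|\mathsf f\|^2$ and $\|\Sigma\|_F^2$ are at most $e$.

### 3.2 Multiplication by the Projections

Let $b_u=\langle v,\nabla_{x_u}\rangle$, with adjoint $b_u^\dagger=y_u-b_u$. Then $[b_u,b_{u'}^\dagger]=\delta_{uu'}$.

On $\mathcal K$, let $\mathsf N$ multiply by the size, and let $c_uq=\sqrt p\;\mathbb E_\omega[\sigma\xi_u\,q(\omega,\cdot)]$. Let $Z_u$ be the sum, over the $p$ arguments, of the one-site operator $\mathsf P\sigma\partial_{\xi_u}$, where $\mathsf P$ subtracts the mean. By Cauchy–Schwarz and the inequality $\mathbb E|\nabla q|^2\le\deg(q)\|q\|^2$, on vectors of size and degree at most $\Lambda$ we have
$$\|c_u\|\le\sqrt\Lambda,\qquad\|\theta\cdot Z\|\le\Lambda|\theta|\quad(\theta\in\mathbb C^m).\tag{3}$$

**Lemma 3.1.** *Under $\iota_n$, the operators $b_u$ and $b_u^\dagger$ correspond to*
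$$b_u=(1-\hbar^2\mathsf N)c_u+\hbar Z_u,\qquad b_u^\dagger=c_u^*+\hbar Z_u^*.$$

*Proof.* For $\chi\in\mathfrak h$, we have $\sigma\partial_{\xi_u}\chi=\mathsf P\sigma\partial_{\xi_u}\chi+\mathbb E[\sigma\xi_u\chi]$. The first term gives $\hbar Z_u$. The second removes an argument, whose index then ranges over $n-p+1$ values. This gives $(1-(p-1)\hbar^2)c_u$.

The operator $\sigma(\xi_u-\partial_{\xi_u})$ preserves $\mathfrak h$ and sends $1$ to $\sigma\xi_u$. So in $b_u^\dagger$, the sites among $i_1,\dots,i_p$ contribute $\hbar Z_u^*$, and the other sites contribute $c_u^*$. ∎

We now regard $\hbar$ as an indeterminate and put $Y_u=b_u+b_u^\dagger$. The map $\iota_n$ is injective on sizes at most $n$. Hence a polynomial identity in $\hbar$ that holds in all large dimensions holds identically. In particular, the $Y_u$ commute, $b_u^\dagger$ is adjoint to $b_u$ for $\langle\cdot,\cdot\rangle_\hbar$, and
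$$\frac{h_\alpha(Y)}{\alpha!}=\sum_{\alpha'+\alpha''=\alpha}\frac{(b^\dagger)^{\alpha'}\,b^{\alpha''}}{\alpha'!\,\alpha''!}.\tag{4}$$

**Lemma 3.2.** *(a) In any polynomial in $Y$, the coefficient of $\hbar^j$ changes the excess by at most $2j$. (b) $\Pi h_\alpha(Y)\Pi$ has no terms of order less than $|\alpha|/2-D$ in $\hbar$.*

*Proof.* The operator $c_u$ lowers both level and degree by one, and $c_u^*$ raises both by one. The operators $Z_u,Z_u^*$ change each by $\pm1$. This proves (a).

Levels are nonnegative. So a nonzero term of $b^{\alpha''}\Pi$ has at least $(|\alpha''|-D)/2$ factors $\hbar Z_u$. Likewise, a nonzero term of $\Pi(b^\dagger)^{\alpha'}$ has at least $(|\alpha'|-D)/2$ factors $\hbar Z_u^*$. Now (b) follows from (4). ∎

### 3.3 The Formal Inverse

For $z\in[0,1]^m$, Lemma 3.2(b) lets us define a formal power series in $\hbar$:
$$\mathsf M(z)=\sum_\alpha\Big(\prod_{u:\,\alpha_u>0}z_u\Big)\frac{a_\alpha}{\alpha!}\,\Pi h_\alpha(Y)\Pi .$$

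For $S\subseteq[m]$, let $\mathcal K_S$ be spanned by the basis vectors of level at most $D$ that involve only samples in $S$. Call a vector *transverse* if it is a combination of basis vectors containing none of the types $\sigma\xi_u$. Let $\mathcal V_S$ be the space of polynomials
$$F(y)=\sum_{|\alpha|\le D}y^\alpha q_\alpha\qquad(y\in\mathbb R^S),$$
where each $q_\alpha\in\mathcal K_S$ is transverse and has level at most $D-|\alpha|$. Give $y^\alpha q$ the excess of $q$, and define $WF=\sum_\alpha Y^\alpha q_\alpha$.

At $\hbar=0$, the map $W$ sends $h_\alpha(y)q$ to $(c^*)^\alpha q$. Its constant term is therefore an excess-preserving bijection $\mathcal V_S\to\mathcal K_S$. So $W$ is invertible as a power series.

**Lemma 3.3 (Conditioning on the projections).** *Let $z$ be supported on $S$. Draw independent $y_u\sim(1-z_u)\gamma+z_uA$ and $g_u\sim\gamma$ for $u\in S$, and put $\theta=y+\mathrm ig$. For $F,F'\in\mathcal V_S$, with the form extended bilinearly,*
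$$\langle WF',\mathsf M(z)WF\rangle_\hbar=\mathbb E\,\big\langle e^{\theta\cdot b}F'(y),\,e^{\theta\cdot b}F(y)\big\rangle_\hbar.\tag{5}$$

*Proof.* It suffices to take $F=Pq$ and $F'=P'q'$ with scalar polynomials $P,P'$. Let
$$\Omega(y)=\sum_{\alpha\in\mathbb N^S}\langle q',h_\alpha(Y)q\rangle_\hbar\,\frac{h_\alpha(y)}{\alpha!}.$$
This sum is finite by (4), because $b_u$ lowers the degree. By construction, $\langle q',Q(Y)q\rangle_\hbar=\mathbb E_\gamma[Q\Omega]$ for every polynomial $Q$. The left side of (5) therefore equals
$$\sum_\alpha\frac{\mathbb E_yh_\alpha(y)}{\alpha!}\,\mathbb E_\gamma[PP'\Omega h_\alpha]=\mathbb E_y[PP'\Omega].$$
Finally, $h_\alpha(y)=\mathbb E_g\theta^\alpha$ and (4) give $\Omega(y)=\mathbb E_g\langle e^{\theta\cdot b}q',e^{\theta\cdot b}q\rangle_\hbar$. ∎

At $\hbar=0$ the right side of (5) is $\mathbb E\langle F'(y),F(y)\rangle$, which is positive definite by (A3). The constant term of $\mathsf M(z)$ preserves the subspaces of fixed excess, and these are finite-dimensional. It is therefore invertible on $\mathcal K_S$, and we may define
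$$\mathsf M(z)^{-1}\mathsf f=\sum_{j\ge0}\hbar^jG_j(z).$$
Solving for the coefficients recursively shows three things.

- $G_j(z)\in\mathcal K_S$ when $z$ is supported on $S$.
- $G_j(z)$ has excess at most $2j$, by Lemma 3.2(a).
- $G_j$ is a rational function of $z$ with no poles on $[0,1]^m$.

## 4 Vanishing of Coefficients via Representation

Define the contribution of a set $S$ of samples by
$$\widehat G_{S,j}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}G_j(\mathbf 1_{S'}).$$
The goal of this section is the following lemma.

**Lemma 4.1.** *If $J\subseteq S$ and $j<k(|S|+|J|)/2-D$, then $\mathbb E_J\widehat G_{S,j}=0$.*

We deduce it from an asymptotic statement. In this section only, $n\to\infty$ with all other parameters fixed, and constants may depend on everything except $n$.

**Lemma 4.2.** *Let $\psi$ be a finite linear combination of the $h_i$ with $i\ge k$. Let $w=\prod_{u=1}^t(1+z_u\psi(y_u))$, with formal variables $z_u$. Write $(\Pi w\Pi)^{-1}=\sum_\nu z^\nu N_\nu$ on the range of $\Pi$. If all $\nu_u\ge1$ and $J\subseteq[t]$, then, uniformly over deterministic unit vectors $\phi$,*
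$$\|(\mathbb E_JN_\nu)\phi\|_2=O(\hbar^{k(t+|J|)/2-D}).$$

### 4.1 The Representation

Set $\mathcal E_0=\mathcal H$ and $\mathcal E_u=\mathcal E_{u-1}\otimes(\mathbb R\oplus\mathbb R[x_u]\oplus\mathbb R)$, with the Gaussian inner product on $\mathbb R[x_u]$. These spaces inherit a level from $\mathcal H$ and a degree from the polynomials. Every operator below raises level and degree by amounts bounded independently of $n$.

Write $X=O(\hbar^a)$ if, for each fixed $\Lambda$, the restriction of $X$ to vectors of level and degree at most $\Lambda$ has norm $O(\hbar^a)$. For power series in $z$, these conventions apply coefficientwise. Such bounds multiply. Consequently, if $X=O(1)$ has constant term $\mathrm{Id}$, then $X^{-1}=O(1)$.

Let $X^{[s]}$ be the part of $X$ that changes the level by $s$. It inherits any bound on $X$. The maps
$$X^\sharp=\sum_s\hbar^{s/2}X^{[s]},\qquad X^\flat=\sum_s\hbar^{-s/2}X^{[s]}$$
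are conjugations, so they preserve products.

**Definition 4.3.** A factorization $UL$ is *good* if both factors have constant term $\mathrm{Id}$, $U$ never lowers the level, $L$ never raises it, and $U^\sharp,L^\flat=O(1)$.

Put $\delta=\hbar^{k/2}$. Let $\mathsf e:\mathcal E_{u-1}\to\mathcal E_{u-1}\otimes\mathbb R[x_u]$ embed the constants, so that $\mathsf e^*$ is expectation over $x_u$. Consider a power series $X$ in $z_u$ whose coefficients are polynomials in $x_u$ with values in operators on $\mathcal E_{u-1}$. Suppose its constant term $X_0$ does not depend on $x_u$. With $X'=X-X_0$, define an operator on $\mathcal E_u$ by
$$\rho_u(X)=\begin{pmatrix}X_0&\delta^{-1}\mathsf e^*X'&\delta^{-2}\mathsf e^*X'\mathsf e\\0&X&\delta^{-1}X'\mathsf e\\0&0&X_0\end{pmatrix}.$$

The identity $(X\tilde X)'=X_0\tilde X'+X'\tilde X_0+X'\tilde X'$ shows that $\rho_u$ is an algebra homomorphism. It commutes with $\sharp$ and $\flat$, and it sends an operator independent of $z_u$ to its diagonal action. Treating the other variables as scalars, we can compose $\rho_1,\dots,\rho_t$.

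### 4.2 Adding One Sample

**Lemma 4.4.** *For each $u\le t$, the operator $w_u=\rho_u\cdots\rho_1\big(\prod_{u'\le u}(1+z_{u'}\psi(y_{u'}))\big)$ has a good factorization.*

*Proof.* We induct from $w_0=\mathrm{Id}$. Let $w_{u-1}=UL$ be good.

**1. The conjugated coordinates.** Multiplication by $v_i$ commutes with $w_{u-1}$, so we can set
$$V_i=Lv_iL^{-1}=U^{-1}v_iU.$$
The $V_i$ commute, and $\sum_iV_i^2=\mathrm{Id}$. The two expressions together show that $V_i$ changes the level by at most one in either direction.

For a tuple $(X_i)$, define $\operatorname{col}(X)\phi=(X_i\phi)_i$ and $\operatorname{row}(X)(\phi_i)_i=\sum_iX_i\phi_i$. If $\phi$ has level $d$, then
$$\sum_i\|v_i^{[1]}\phi\|^2\le\|\phi\|^2,\qquad\sum_i\|v_i^{[-1]}\phi\|^2=d\hbar^2\|\phi\|^2 .$$
So $\operatorname{col}(v^\sharp)$ and its adjoint $\operatorname{row}(v^\flat)$ are $O(\hbar^{1/2})$. Conjugating by $U^\sharp$ and $L^\flat$ respectively gives
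$$\operatorname{col}(V^\sharp),\ \operatorname{row}(V^\flat)=O(\hbar^{1/2}).$$
Since $V_i^{[s]}=0$ for $|s|>1$, we also get $\operatorname{col}(V),\operatorname{row}(V)=O(1)$.

**2. The new sample.** Let $\partial_i=\partial/\partial x_{ui}$. Then $\operatorname{col}(\partial)$ and $\operatorname{row}(\partial^*)$ are $O(1)$. Since $x_{ui}=\partial_i+\partial_i^*$, we have $\langle x_u,V\rangle=B_++B_-$, where
$$B_+=\operatorname{row}(\partial^*)\operatorname{col}(V),\qquad B_-=\operatorname{row}(V)\operatorname{col}(\partial).$$
Thus $B_\pm=O(1)$ and $B_+^\sharp,B_-^\flat=O(\hbar^{1/2})$.

Moreover, $[B_-,B_+]=\mathrm{Id}$, $B_-\mathsf e=0$ and $\mathsf e^*B_+=0$. By normal ordering,
$$h_i(\langle x_u,V\rangle)\,\mathsf e=B_+^i\mathsf e,\qquad\mathsf e^*h_i(\langle x_u,V\rangle)=\mathsf e^*B_-^i.$$
Hence $\Psi=\psi(\langle x_u,V\rangle)$ satisfies
$$\Psi=O(1),\quad\Psi^{[s]}\mathsf e=O(\delta\hbar^{-s/2}),\quad\mathsf e^*\Psi^{[s]}=O(\delta\hbar^{s/2}),\quad\mathsf e^*\Psi\mathsf e=0.\tag{6}$$

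**3. Factoring.** We write $1+z_u\Psi=\tilde U\tilde L$, where $\tilde U=\mathrm{Id}+\sum_{j\ge1}z_u^jU_j$ and $\tilde L=\mathrm{Id}+\sum_{j\ge1}z_u^jL_j$. The coefficients are defined recursively by
$$H_1=\Psi,\quad H_j=-\sum_{0<i<j}U_iL_{j-i}\ \ (j\ge2),\quad U_j=\sum_{s\ge0}H_j^{[s]},\quad L_j=\sum_{s<0}H_j^{[s]}.$$
By (6) and induction, $U_j,L_j=O(1)$ and $\mathsf e^*U_j,\ L_j\mathsf e=O(\delta)$. For $j\ge2$, the operator $X=H_j$ therefore satisfies
$$X=O(1),\qquad X\mathsf e,\ \mathsf e^*X=O(\delta),\qquad\mathsf e^*X\mathsf e=O(\delta^2).\tag{7}$$

The bounds (7) pass to $U_j^\sharp$ and $L_j^\flat$, which multiply components of $H_j$ by nonnegative powers of $\hbar$. For $U_1^\sharp$ and $L_1^\flat$, they follow directly from (6). So $\rho_u(\tilde U)^\sharp$ and $\rho_u(\tilde L)^\flat$ are $O(1)$, and
$$w_u=\rho_u\big(U(1+z_u\Psi)L\big)=\big(U\rho_u(\tilde U)\big)\big(\rho_u(\tilde L)L\big)$$
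is a good factorization. ∎

### 4.3 Proofs of Lemmas 4.2 and 4.1

*Proof of Lemma 4.2.* Let $\rho=\rho_t\cdots\rho_1$, and let $\rho(w)=UL$ be good. By triangularity, $\rho(\Pi w\Pi)=(\Pi U\Pi)(\Pi L\Pi)$. Therefore
$$\rho\big((\Pi w\Pi)^{-1}\big)=(\Pi L^{-1}\Pi)(\Pi U^{-1}\Pi)=O(\hbar^{-D}),$$
since undoing $\sharp$ or $\flat$ on levels at most $D$ costs $\hbar^{-D/2}$.

Now take block $(1,3)$ for each $u\in J$ and block $(2,3)$ for each $u\notin J$. The result is
$$\delta^{-t-|J|}\sum_{\nu\ge\mathbf 1}z^\nu\,\mathbb E_JN_\nu,$$
viewed as a map from deterministic vectors to random vectors. Comparing coefficients finishes the proof. ∎

*Proof of Lemma 4.1.* Take $S=[t]$, let $z$ be supported on $S$, and let $\psi=\sum_{k\le i\le2j+2D}a_ih_i/i!$. By (A1) and Lemma 3.2(b),
$$\mathsf M(z)\equiv\Pi\prod_{u\le t}(1+z_u\psi(Y_u))\,\Pi\pmod{\hbar^{j+1}}.$$
Invert the right side as a power series in $z$ and apply it to $\mathsf f$. The result is $\sum_\nu z^\nu P_\nu(\hbar)$, where each $P_\nu$ is a $\mathcal K$-valued polynomial and $\iota_nP_\nu(n^{-1/2})=N_\nu\Sigma$.

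Suppose all $\nu_u\ge1$. Apply Lemma 4.2 to the columns of $\Sigma$ and use (2). Along $\hbar=n^{-1/2}\to0$, this gives
$$\|\mathbb E_JP_\nu(\hbar)\|=O(\hbar^{k(t+|J|)/2-D}).$$
So the coefficient of $\hbar^j$ in $\mathbb E_JP_\nu$ is zero. By uniqueness of formal inverses, this is also the coefficient of $z^\nu$ in the Taylor series of $\mathbb E_JG_j(z)$.

Let $z_{S'}$ denote $z$ with the coordinates outside $S'$ set to zero. The sum
$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_JG_j(z_{S'})$$
retains only the monomials with all $\nu_u\ge1$. It is thus a rational function with zero Taylor series, so it vanishes identically. Evaluate it at $z=\mathbf 1_S$. ∎

## 5 Coefficient Bounds via Conditioning

All constants are absolute again. This section bounds the Taylor coefficients for small sets of samples.

**Lemma 5.1.** *There is $\Gamma=O(\kappa^2T^{3/2}\beta^{1/8})$ such that $\|G_j(\mathbf 1_S)\|\le R^{O(1)}(2\Gamma)^j$ whenever $|S|\le T$ and $j\le r$.*

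Fix such an $S$, and draw $y,\theta$ as in Lemma 3.3 with $z=\mathbf 1_S$. Put
$$X=T+|\theta|^2,\qquad\|F\|_A^2=\mathbb E\|F(y)\|^2.$$
Let $\mathcal V\subseteq\mathcal V_S$ be the subspace of excess at most $2r$. The coefficients of its elements have degree at most $2r+D$ and size at most $2r+3D\le T/2$.

**Lemma 5.2.** *Let $q$ be transverse, with size and degree at most $T$. For every $\theta\in\mathbb C^S$ and every complex $\hbar$ with $|\hbar|\le1/(\sqrt T\,(T+|\theta|^2))$, we have $\|e^{\theta\cdot b}q\|\le e^3\|q\|$.*

*Proof.* In dimension $n$, the operator $e^{\theta\cdot b}$ shifts every site by $\xi\mapsto\xi+\hbar\sigma\theta$. This shift sends $\chi\in\mathfrak h$ to $\exp(\hbar\,\mathsf P\sigma\,\theta\cdot\nabla)\chi+\hbar\varphi(\chi)$, where the linear functional $\varphi$ is given by
$$\varphi\big(\sigma^s\tau^{s'}h_\alpha/\sqrt{\alpha!}\big)=\hbar^{|\alpha|-1}\frac{\theta^\alpha}{\sqrt{\alpha!}}\;\mathbb E[\sigma^{s+|\alpha|}\tau^{s'}].$$
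For $q$ of size $p$, choose the $l$ arguments that become constants and sum over their indices. This gives the polynomial identity
$$e^{\theta\cdot b}q=\sum_{l=0}^p\binom pl\sqrt{\frac{(p-l)!}{p!}}\ \prod_{i=p-l}^{p-1}(1-i\hbar^2)\;e^{\hbar\theta\cdot Z}(\varphi^{\otimes l}\otimes\mathrm{Id})\,q.$$

Among types with $|\alpha|\le1$, the functional $\varphi$ is nonzero only on the types $\sigma\xi_u$, which do not occur in $q$. On the other types its squared norm is
$$\sum_{d\ge2}\frac{|\hbar|^{2d-2}|\theta|^{2d}}{d!}\le|\hbar|^2|\theta|^4\le\frac1T .$$
The combinatorial factor is at most $T^{l/2}/l!$. The product has modulus at most $e$, and $\|e^{\hbar\theta\cdot Z}\|\le e$ by (3). So the $l$-th term has norm at most $e^2\|q\|/l!$.

For fixed $l$, different sizes have orthogonal images, so this bound extends to $q$ of mixed size. Summing over $l$ proves the lemma. ∎

**Lemma 5.3.** *For $F=\sum_\alpha y^\alpha q_\alpha\in\mathcal V$ and $j\le r$,*
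$$\sum_\alpha\|q_\alpha\|\le R^{O(1)}\|F\|_A,\qquad\mathbb E\big[X^j\|F(y)\|^2\big]\le(10\kappa^2T\beta^{1/8})^j\,\|F\|_A^2 .$$

*Proof.* Let $\pi_0,\dots,\pi_D$ be the orthonormal polynomials of $A$. By (A3), $\mathbb E_\gamma\pi_d^2\le C_L^d$. The absolute values of the coefficients of $h_i$ sum to at most $i!$. So those of $\pi_d$ sum to at most $((D+1)C_L)^{d/2}$. Expanding $F$ in the at most $(T+1)^D$ orthonormal products $\prod_u\pi_{\alpha_u}(y_u)$ gives the first bound.

By (A2), the moments of $y_u^2$ and $g_u^2$ up to order $T$ are at most those of an exponential variable with mean $e\kappa^2$. Comparing $|\theta|^2$ with a sum of $2T$ independent such variables gives $\mathbb EX^i\le(10\kappa^2T)^i$ for $i\le T$. Since $\|F(y)\|\le X^{D/2}\sum_\alpha\|q_\alpha\|$,
$$\mathbb E\big[X^r\|F(y)\|^2\big]\le R^{O(1)}(10\kappa^2T)^r\|F\|_A^2 .$$
By (1), the factor $R^{O(1)}$ is at most $\beta^{r/8}$, which proves the case $j=r$. Smaller $j$ follow from Jensen's inequality for the probability measure with density $\|F(y)\|^2/\|F\|_A^2$. ∎

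*Proof of Lemma 5.1.* Write the form (5) on $\mathcal V$ as $\sum_j\hbar^jQ_j(F',F)$, so that $Q_0(F,F)=\|F\|_A^2$.

By Lemma 5.2 and (2), the integrand in (5) is $O(\|F'(y)\|\,\|F(y)\|)$ on the disc $|\hbar|\le1/(\sqrt TX)$. Apply Cauchy's coefficient estimate for each fixed $\theta$, then Cauchy–Schwarz and Lemma 5.3. For a suitable $\Gamma=O(\kappa^2T^{3/2}\beta^{1/8})$ with $\Gamma\ge T$, we obtain
$$|Q_j(F',F)|\le\Gamma^j\|F'\|_A\|F\|_A\qquad(1\le j\le r).$$

For $|\hbar|\le1/T$, (3) gives $\|Y_u\|=O(\sqrt T)$ on vectors of size and degree at most $T$. By Lemma 5.3, both $\|WF\|$ and $|\langle WF,\mathsf f\rangle_\hbar|$ are then at most $B\|F\|_A$ on this disc, where $B=R^{O(1)}$. So the coefficients of $\hbar^j$ in $WF$ and in $\langle WF,\mathsf f\rangle_\hbar$ have norm at most $B\Gamma^j\|F\|_A$.

Write $W^{-1}\mathsf M(\mathbf 1_S)^{-1}\mathsf f=\sum_j\hbar^jF_j$. By Lemma 3.2(a), $F_j$ has excess at most $2j$, so $F_j\in\mathcal V$ for $j\le r$. For every $F'\in\mathcal V$,
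$$\sum_{i=0}^jQ_i(F',F_{j-i})=[\hbar^j]\,\langle WF',\mathsf f\rangle_\hbar .$$
Taking $F'=F_j$ gives
$$\|F_j\|_A\le B\Gamma^j+\sum_{i=1}^j\Gamma^i\|F_{j-i}\|_A.$$
By induction, $\|F_j\|_A\le B(2\Gamma)^j$. Applying $W$ gives $\|G_j(\mathbf 1_S)\|\le2B^2(2\Gamma)^j$. ∎

## 6 Putting Things Together: Proof of Theorem 2.3

### 6.1 The Approximate Inverse

Let $G_j=G_j(\mathbf 1_{[m]})$. By Möbius inversion, $G_j=\sum_S\widehat G_{S,j}$.

**Lemma 6.1.** *For $j\le r$, we have $\|G_j\|\le R^{O(1)}(\sqrt n\,\beta^{-1/3})^j$.*

*Proof.* Put $s=2(j+D)/k$, so that $s\le j+D\le T$. For $K\subseteq S$, consider the component of $\widehat G_{S,j}$ on basis vectors involving exactly the samples in $K$. It is also a component of $\mathbb E_{S\setminus K}\widehat G_{S,j}$. By Lemma 4.1, it vanishes unless $|K|+2|S\setminus K|\le s$. In that case Lemma 5.1 bounds its norm by $B=2^sR^{O(1)}(2\Gamma)^j$.

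Components with different $K$ are orthogonal, so
$$\|G_j\|^2\le B^2\sum_{i\le s}\binom mi\Big(\sum_{l\le(s-i)/2}\binom ml\Big)^2\le e^3m^sB^2 .$$
Thus $\|G_j\|\le R^{O(1)}(4\Gamma m^{1/k})^j$. By the definition of $\beta$, we have $4\Gamma m^{1/k}=O(\sqrt n\,\beta^{-3/8})$, which is at most $\sqrt n\,\beta^{-1/3}$. ∎

**Lemma 6.2.** *There is a random matrix $\widetilde G$ with $\|\widetilde G\|_2\le R^{O(1)}$ and $\|M\widetilde G-\Sigma\|_2\le\beta^{-T/50}$.*

*Proof.* Let $\bar G(\hbar)=\sum_{j\le r}\hbar^jG_j$, and let $\bar{\mathsf M}$ be the part of $\mathsf M(\mathbf 1_{[m]})$ with $|\alpha|\le T/4$. The residual
$$\operatorname{Res}(\hbar)=\bar{\mathsf M}\bar G-\mathsf f$$
is a polynomial in $\hbar$ of degree at most $T$, whose coefficients have size at most $T$. By Lemma 3.2(b), the omitted part of $\mathsf M$ has order greater than $T/8-D\ge r$. So $\hbar^{r+1}$ divides $\operatorname{Res}$.

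Put $\hbar_1=\beta^{1/4}n^{-1/2}$. Consider any dimension $n'$ with $\hbar_1^{-2}\le n'\le n$, keeping $m,D,T$ and $A$ fixed. Note that $n'\ge\sqrt\beta\,T^3$.

By Lemma 6.1, the matrix $\iota_{n'}\bar G(n'^{-1/2})$ has $L^2$ norm $R^{O(1)}$. The same holds for $\bar M=\sum_{d\le T/4}\Pi w^{(d)}\Pi$ in dimension $n'$, by Lemma 2.6 with $\beta n'/n\ge\sqrt\beta$ in place of $\beta$. Both matrices have degree at most $T/4$ in $x$. Hölder's inequality, hypercontractivity and (2) now give
$$\|\operatorname{Res}(n'^{-1/2})\|\le2^TR^{O(1)} .$$

Consecutive values of $n'^{-1/2}$ differ by at most $\hbar_1^3\le\hbar_1/(100T)$. We can therefore pick $T+1$ of them in $[\hbar_1/2,\hbar_1]$ with gaps at least $\hbar_1/(4T)$. At any point of $[0,\hbar_1]$, the absolute values of the Lagrange weights of these nodes sum to at most
$$\sum_{i=0}^T\frac{(4T)^T}{i!\,(T-i)!}\le(8e)^T.$$
Interpolating the polynomial $\operatorname{Res}(\hbar)/\hbar^{r+1}$ yields
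$$\|\operatorname{Res}(n^{-1/2})\|\le(16e)^TR^{O(1)}(2\beta^{-1/4})^{r+1}\le2^{O(T)}R^{O(1)}\beta^{-T/40}.$$

Take $\widetilde G=\iota_n\bar G(n^{-1/2})$. The last display bounds $\|\bar M\widetilde G-\Sigma\|_2$. The difference $M-\bar M$ contains only terms with degree in $(T/4,T]$. So Lemma 2.6 and hypercontractivity give
$$\|(M-\bar M)\widetilde G\|_2\le2^{O(T)}R^{O(1)}\beta^{-T/16}.$$
By (1), the two errors sum to at most $\beta^{-T/50}$. ∎

### 6.2 Positivity

*Proof of Theorem 2.3.* We may assume $\eta<1$. For $z\in[0,1]$, let $M_z$ be the moment matrix of $(1-z)\gamma+zA$ under the same truncation rule. Then $M_0=\mathrm{Id}$ and $M_1=M$. Each mixture satisfies (A1)–(A3), so Lemma 6.2 supplies a matrix $\widetilde G_z$.

Let $s_{\min}$ denote the smallest singular value. If $\|M_z\widetilde G_z-\Sigma\|_F\le\hbar^D/2$, then $s_{\min}(M_z)\|\widetilde G_z\|_F\ge\hbar^D/2$. For each fixed $z$, Chebyshev's inequality therefore gives
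$$\Pr[s_{\min}(M_z)\le2\eta]\le R^{O(1)}(\beta^{-T/25}+\eta^2)\le R^{O(1)}\eta^2.\tag{8}$$

We have $M_z=\sum_{s\le T}z^sM_{[s]}$, where $M_{[s]}$ collects the terms of $M$ involving exactly $s$ samples. So $z\mapsto M_z$ is Lipschitz with constant $\sum_ss\|M_{[s]}\|_F$. By Lemma 2.6, this constant exceeds $\eta^{-1/2}$ with probability at most $R^{O(1)}\eta$.

Apply (8) on a grid of spacing at most $\eta^{3/2}$ with $O(\eta^{-3/2})$ points. Except with probability $R^{O(1)}\sqrt\eta$, we get $s_{\min}(M_z)>\eta$ for all $z\in[0,1]$. The eigenvalues start at $1$ and move continuously, so $\lambda_{\min}(M)>\eta$.

This fixes $C_0$. For the last claim, take $C\ge200C_0$ and $\eta=R^{-4C_0}$. ∎

### 6.3 The Moment Constraints

In this subsection, $M$ is the moment matrix of $\widetilde E$, with no terms deleted.

**Lemma 6.3.** *For integers $j,\ell\ge1$ with $j\ell\le D$, and any $K>0$,*
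$$\Pr\big[M\succ0\ \text{ and }\ \widetilde E[\Delta_j^{2\ell}]>K\,\mathbb E_{\rm pl}\Delta_j^{2\ell}\big]\le2/K.$$

*Proof.* Let $X=\widetilde E[\Delta_j^{2\ell}]$. By pseudo-calibration, Jensen's inequality and (A3),
$$\mu:=\mathbb EX=\mathbb E_{\rm pl}\Delta_j^{2\ell}\ge(\operatorname{Var}_A(h_j)/m)^\ell\ge R^{-1}m^{-\ell}.$$

For fixed $v$, we have $\mathbb E\Delta_j^2=a_j^2+j!/m\le2n^{2j}/m$. Here we used that $a_j^2\le n^j$, and that $a_j\ne0$ forces $m\le n^{j/2}$. By hypercontractivity, $\|\Delta_j^{2\ell}\|_4\le R^{O(1)}m^{-\ell}$. The same bound then holds for each coefficient of $\Delta_j^{2\ell}$ in the basis $\sigma^I$, $|I|\le2D$.

Lemma 2.6 and hypercontractivity give $\|\widetilde E[\sigma^I]\|_4\le2$. Hence $\|X\|_2\le R^{O(1)}\mu$.

By Theorem 2.3, $\Pr[M\not\succ0]\le R^{C_0}\beta^{-T/100}$. Cauchy–Schwarz and (1) then give $\mathbb E[X\mathbf 1_{M\succ0}]\le2\mu$. Since $X\ge0$ when $M\succ0$, Markov's inequality applies. ∎

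*Proof of Corollary 2.4.* By (1), $T\sqrt\beta\ge\log n$. So Lemma 2.6 shows that $\widetilde E[1]\ge1/2$ with probability $1-o(1)$. Apply Lemma 6.3 with $\ell=1$ and $K=j^2\log^2n/2$, take a union bound over $j$, and use $\widetilde E[\Delta_j]^2\le\widetilde E[1]\,\widetilde E[\Delta_j^2]$. This proves item 1.

For item 2, put $\mu_j=\mathbb E_{\rm pl}\Delta_j^{4\ell}$. With probability $1-o(1)$, we have $M\succ0$, and the following hold for all $j\le j_0$ and all $f$ of degree at most $d$ with $\mathbb E_\sigma f^2=1$.

- $\widetilde E[f^2]\ge(nC_L)^{-O(d)}$, by Theorem 2.3 with $d$ in place of $D$.
- $\widetilde E[f^4]\le n^{O(d)}$, by Lemma 2.6 and Markov's inequality.
- $\widetilde E[\Delta_j^{4\ell}]\le n^2\mu_j$, by Lemma 6.3.

By Cauchy–Schwarz, the sequence $\widetilde E[f^2\Delta_j^{2i}]$ is log-convex for $0\le i\le\ell$. Therefore
$$\left(\frac{\widetilde E[f^2\Delta_j^2]}{\widetilde E[f^2]}\right)^{\ell}\le\frac{\widetilde E[f^2\Delta_j^{2\ell}]}{\widetilde E[f^2]}\le\frac{\big(\widetilde E[f^4]\,\widetilde E[\Delta_j^{4\ell}]\big)^{1/2}}{\widetilde E[f^2]}\le(nC_L)^{O(d)}\sqrt{\mu_j}.$$
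For $C_1$ large, the right side is at most $2^\ell\sqrt{\mu_j}$. ∎

## 7 Applications to Learning Mixture Models and Robust Statistics

We first restate the lower bound with hypotheses that are easy to check. This also proves Theorem 1.2.

**Corollary 7.1.** *There is a universal $c>0$ such that the following holds. Let $A$ satisfy (A1), and (A2) for all $j$. Suppose $A\ge\frac1n\operatorname{Unif}(I)$ as measures, for some interval $I\subseteq[-n,n]$ of length at least $1/n$. If*
$$m\le n^{(1-\varepsilon)k/2}\qquad\text{and}\qquad1\le D\le\frac{c\,n^{\varepsilon/3}}{\kappa^{4/3}\log n},$$
*then a degree-$D$ solution exists with probability $1-o_n(1)$.*

*Proof.* Expand a polynomial $P$ of degree $1\le d\le D$ in the Legendre polynomials of $I$. The $i$-th Legendre polynomial of $[-1,1]$ has absolute value at most $(1+2|s|)^i$ at every real $s$. Hence
$$\mathbb E_\gamma P^2\le n^{O(d)}\,\mathbb E_{\operatorname{Unif}(I)}P^2\le n^{O(d)}\,\mathbb E_AP^2,$$
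so (A3) holds with $C_L=n^{O(1)}$.

Take $T=\lceil C\log R\rceil$, which is at most a universal constant times $D\log n$. For small $c$, we have $\beta\ge n^\varepsilon/(\kappa^4T^3)\ge C$ and $\beta^T\ge2^T\ge R^C$. Corollary 2.4 applies. ∎

Each distribution used in the applications of [DKPP24] is a finite Gaussian mixture, possibly with a polynomial added to its density on a bounded interval. When the problem parameters are fixed, such a distribution is sub-Gaussian and has a piecewise continuous density. Corollary 7.1 then gives degree $\Omega(n^{\varepsilon/3}/\log n)$.

Their instance for multiplicative covariance estimation depends on $n$. Its means are $O(\sqrt{\log n})$, its variances are $\Theta(1)$, and it has a centered component of constant weight. So $\kappa=O(\sqrt{\log n})$, and the degree is $\Omega(n^{\varepsilon/3}/\log^{5/3}n)$. This establishes the table in Section 1.

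**Remark 7.2 (Discrete components).** If $A$ satisfies (A1) and (A2), then $(1-\zeta)A+\zeta\gamma$ satisfies (A1)–(A3) with $C_L=1/\zeta$. The required threshold $T$ grows only logarithmically in $C_L$. So for fixed $\varepsilon$ and $\kappa$, Theorem 2.3 still gives degree $\Omega(n^{\varepsilon/6})$ for a discrete $A$ mixed with a Gaussian of weight $\zeta=2^{-n^{\varepsilon/6}}$.
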